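\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rint}{R^{\mathrm{int}}_T}
\newcommand{\Rsw}{R^{\mathrm{swap}}_T}
\newcommand{\Pint}{\bar R^{\mathrm{int}}_T}
\newcommand{\Psw}{\bar R^{\mathrm{swap}}_T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}

\title{The Limits of Best-Action Queries: Internal and Swap Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A best-action query tells an online learner which of its $n$ actions has the smallest loss in the current round. Russo et al.\ showed that $k$ such queries over $T$ rounds reduce external regret from order $\sqrt T$ to order $\min\{\sqrt T,T/k\}$, and pairwise comparisons are now known to do equally well. We determine how far this improvement extends to internal and swap regret. For best-action queries it disappears: as soon as $n\ge3$, swap regret is $\Omega(\sqrt{nT})$ even with $T/2$ queries. Pairwise comparisons do help, but at different rates. The minimax swap regret with $k$ comparisons is $\min\{\sqrt{nT},(nT)^{2/3}/k^{1/3},n^2T/k\}$, and for $n\le\sqrt T$ the minimax internal regret is $\min\{\sqrt T,T^{3/4}/\sqrt k,nT/k\}$. These rates cannot be improved even if each query reveals the full ranking of the actions. In contrast, queries that compare a single loss with a number give swap regret $\min\{\sqrt{nT},nT/k\}$ and internal regret $\min\{\sqrt T,T/k\}$, and no oracle does better. All these rates are tight in $n$, $T$ and $k$, up to a factor $O(\log n)$, for budgets up to a constant fraction of $T$.
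\end{abstract}

\section{Introduction}

An online learner chooses one of $n$ actions in each of $T$ rounds, and is judged by how much it could have saved by modifying its choices in hindsight. External regret considers replacing all choices with one fixed action. Internal regret considers replacing every use of one action with another, and swap regret allows such a replacement for all actions at once. The last two notions underlie calibrated forecasting and convergence to correlated equilibria \cite{FV97,HM00,BM07}.

Russo et al.\ \cite{Russo24} gave the learner a budget of $k$ \emph{best-action queries}, each of which names the best action of the current round before the learner moves. They proved that external regret then falls to $O(T\log n/k)$, with a matching lower bound in $T$ and $k$ for $k\ge\sqrt T$. Di Gregorio et al.\ \cite{DGLR26} obtained the same rate from queries that compare only two actions. For external regret with full feedback, no oracle is more useful than the one that names the best action. The choice of oracle thus seems to matter little.

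We ask whether this picture survives for the stronger notions of regret. In the content moderation example of \cite{Russo24}, low internal regret would certify that the posts that received any given verdict would not have been better served by another. We find that the oracles split into three classes with different minimax rates, and that the best-action oracle is the least useful of them.

\subsection{Our Model}

In round $t\in[T]=\{1,\dots,T\}$, an adversary chooses a loss vector $\ell_t\in[0,1]^n$. This choice may depend on all earlier rounds, but not on the learner's coins in round $t$. The learner may then issue one query, and it issues at most $k$ in total. Finally it plays any action $i_t\in[n]$ and observes $\ell_t$. We write $j\prec_t i$ if $\ell_t(j)<\ell_t(i)$, or if the two losses are equal and $j<i$. We consider the following oracles.
\begin{itemize}
\item A \emph{best-action query} returns the first action in the order $\prec_t$.
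\item A \emph{comparison query} names two actions and returns their order. A \emph{ranking query} returns the whole order $\prec_t$.
\item A \emph{threshold query} names an action $i$ and a number $s$, and returns whether $\ell_t(i)>s$. A \emph{lookahead query} returns the whole vector $\ell_t$.
\end{itemize}
Let $R_t(i,j)=\sum_{s\le t}\ind{i_s=i}(\ell_s(i)-\ell_s(j))$. The internal and swap regret of an algorithm $\cA$ are
\[
\Rint(\cA)=\sup\,\E\Big[\max_{i,j}R_T(i,j)\Big],\qquad
\Rsw(\cA)=\sup\,\E\Big[\sum_i\max_jR_T(i,j)\Big],
\]
where the suprema range over adversaries. Both random variables lie in $[0,T]$, since $R_T(i,i)=0$. Without queries, this is the setting of the swap regret lower bounds in \cite{BM07,Ito20}. Section~\ref{sec:iid} treats the conventions of \cite{Russo24}, where the adversary is oblivious and the expectation is taken before the maximum. We write $\cA_k$ for an algorithm with budget $k$. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

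\subsection{Our Results}

Table~\ref{tab} summarizes the minimax rates.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\toprule
Queries & Internal regret & Swap regret\\
\midrule
Best-action & $\sqrt T$ & $\sqrt{nT}$\\
Comparison or ranking &
$\min\big\{\sqrt T,\ \frac{T^{3/4}}{k^{1/2}},\ \frac{nT}{k}\big\}$ &
$\min\big\{\sqrt{nT},\ \frac{(nT)^{2/3}}{k^{1/3}},\ \frac{n^2T}{k}\big\}$\\
Threshold or lookahead &
$\min\big\{\sqrt T,\ \frac Tk\big\}$ &
$\min\big\{\sqrt{nT},\ \frac{nT}{k}\big\}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret up to a factor $O(\log n)$, for $3\le n\le c_0T$ and $1\le k\le c_0T$, where $c_0$ is a universal constant. If $n>\sqrt T$, each internal regret entry is to be capped at $T/n$, the order achieved by playing the actions in turn.}
\label{tab}
\end{table}

\paragraph{Best-action queries.} With three or more actions, even $T/2$ best-action queries leave both regrets at the rates achievable without queries (Theorem~\ref{thm:lb-best}). Three actions are needed, because for $n=2$ a best-action query is a comparison.

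\paragraph{Comparisons and rankings.} Our main result is the middle row.
\begin{itemize}
\item An efficient algorithm achieves these rates with comparison queries (Theorem~\ref{thm:ub-comp}).
\item No algorithm improves on them, even with ranking queries (Theorem~\ref{thm:lb-rank}). The lower bound therefore covers every oracle whose answer depends only on the order of the actions.
\end{itemize}

\paragraph{Thresholds and lookahead.} Threshold queries restore the rate $T/k$ for internal regret (Theorem~\ref{thm:ub-thr}), and lookahead queries do no better (Theorem~\ref{thm:lb-look}). For $k\ge n^2\sqrt T$, one numerical bit per query gives internal regret $O(T\log n/k)$, whereas full rankings give $\Omega(nT/k)$. The dependence on $n$ is thus exponentially worse with ordinal information.

As an example, take $k=T^{2/3}$ and $T^{1/12}\le n\le\sqrt T$, and ignore logarithms. Best-action queries and comparisons both give external regret $T^{1/3}$. The optimal internal regret is $T^{1/2}$ with best-action queries, $T^{5/12}$ with comparisons, and $T^{1/3}$ with thresholds.

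\paragraph{Oblivious and i.i.d.\ losses.} The failure of best-action queries does not depend on an adaptive adversary. With three actions and i.i.d.\ losses, internal pseudo-regret is $\Omega(\sqrt T)$ under full feedback and $\Omega(T/\sqrt k)$ under label efficient feedback (Theorem~\ref{thm:lb-iid}). So neither improvement in \cite{Russo24} extends to internal regret. Comparisons recover both, with rates $T/k$ and $T^2/k^2$ (Theorem~\ref{thm:ub-pseudo}). The latter theorem also shows that the gap between the last two rows of Table~\ref{tab} is specific to the regret of the realized play.

\subsection{Technical Challenges}

For external regret, the negative regret earned in a query round offsets positive regret in any other round. For internal regret, it is credited only to the row of $R_T$ that belongs to the action played. An adversary can therefore make the best action a \emph{decoy} that is poor on average. The learner then collects credit in a row that it rarely uses.

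Decoys do not defeat a ranking oracle, which also orders the remaining actions. Instead, we place the actions on a cycle and let the losses follow a wave of length $m$ with a random phase. We then insert a jump of constant size at a uniformly random level, which leaves the ranking unchanged. Consider the regret of an action against the average of its two neighbors. The jump gives it variance of order $1/m$ per round. Its conditional mean given the ranking is governed by a second difference of the wave, and is only $O(1/m^2)$. Queries therefore correct this quantity slowly compared with the rate at which it fluctuates.

We must also force the learner to use many actions. The usual device is to give an overused action the maximum loss \cite{BM07}, but this would destroy the smoothness of the wave. We add a small tilt to the wave instead, obtained by solving a linear system on the cycle.

For the upper bounds, we sample an action from the usual stationary distribution and use the query to decide whether to sample again. With comparisons, the resulting gain cancels the second-order term of exponential weights, except for actions ranked close to a jump in the losses. Bounding the weight of those actions produces the exponents in Table~\ref{tab}.

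\section{Related Work}

\paragraph{Best-action queries.} The model is due to Russo et al.\ \cite{Russo24}. We borrow two of their ideas: querying at random times, and limiting the value of a query by making most rounds uninformative. Bacchiocchi et al.\ \cite{BCMS26} proved an $\Omega(\sqrt{T-k})$ lower bound on external regret under bandit feedback, using correlated losses to make the oracle's answer uninformative. Our decoys serve a similar purpose, but under full feedback.

\paragraph{Comparison queries.} Bhaskara et al.\ \cite{BGIKM23} obtained external regret independent of $T$ when a comparison is available in every round. Di Gregorio et al.\ \cite{DGLR26} treated budgets of noisy comparisons, for experts and for online convex optimization. They observed that the better of two samples gains a variance term, which cancels the second-order term in the regret. Our upper bounds follow this plan, although here the cancellation is only partial. To our knowledge, internal and swap regret have not been studied in these query models.

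\paragraph{Internal and swap regret.} Playing a stationary distribution of a matrix of weights is classical \cite{HM00,CL03,SL05,BM07}, and without queries our algorithm is of this standard form. Blum and Mansour \cite{BM07} proved a swap regret lower bound of order $\sqrt{nT}$, and Ito \cite{Ito20} sharpened it to the optimal $\sqrt{nT\log n}$. Dagan et al.\ \cite{DDFG24} and Peng and Rubinstein \cite{PR24} gave upper and lower bounds for the swap regret of the learner's mixed strategies in large action spaces.

\section{Exponential Weights with $k$ Queries}\label{sec:ub}

One algorithm serves both notions of regret. It uses the following potential $\Phi_t$, weights $w_t$, and constant $\Lambda=\log\Phi_0$:
\begin{align*}
\text{internal:}\quad &\Phi_t=\sum_{i,j}e^{\eta R_t(i,j)}, &
w_t(i,j)&=\frac{e^{\eta R_{t-1}(i,j)}}{\Phi_{t-1}}, & \Lambda&=2\log n;\\
\text{swap:}\quad &\Phi_t=\prod_i\sum_je^{\eta R_t(i,j)}, &
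w_t(i,j)&=\frac{e^{\eta R_{t-1}(i,j)}}{\sum_{j'}e^{\eta R_{t-1}(i,j')}}, & \Lambda&=n\log n.
\end{align*}
In both cases the realized regret is at most $\eta^{-1}\log\Phi_T$. Let $W_t(i)=\sum_jw_t(i,j)\le1$, and let $p_t$ be a stationary distribution of the stochastic matrix $w_t+\mathrm{diag}(1-W_t)$. The flow $c_t(i,j)=p_t(i)w_t(i,j)$ has equal inflow and outflow at every action, so
\begin{equation}\label{eq:flow}
\sum_{i,j}c_t(i,j)\,(f(i)-f(j))=0\qquad\text{for all }f\in\mathbb R^n.
\end{equation}
For comparison queries we also need the reference distribution
\[
\nu_t(i)=\frac13\Big(p_t(i)+\frac{W_t(i)}{\sum_jW_t(j)}+\frac1n\Big).
\]

\begin{algorithm}[h]
\caption{Stationary Sampling with One Rejection}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} learning rate $\eta\in(0,1]$ and query rate $\eps\in[0,1]$
\For{$t\in[T]$}
\State Compute $w_t,p_t,\nu_t$, and draw $I,I'\sim p_t$ independently
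\If{a fresh coin of bias $\eps$ shows heads}
\State \emph{Threshold version:} draw $s$ uniformly from $[0,1]$, and reject $I$ if $\ell_t(I)>s$
\State \emph{Comparison version:} draw $J\sim\nu_t$, and reject $I$ if $J\prec_tI$; if $J=I$, reject w.p.\ $1/2$
\EndIf
\State Play $I'$ if $I$ was rejected, and $I$ otherwise
\State Observe $\ell_t$ and compute $R_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $F_t(i)$ be the probability that a query rejects $I=i$, given the past and $\ell_t$. Define
\[
V_t=\sum_{i,j}c_t(i,j)(\ell_t(i)-\ell_t(j))^2,\qquad
G_t=\sum_{i,j}c_t(i,j)F_t(i)(\ell_t(i)-\ell_t(j)).
\]

\begin{lemma}\label{lem:pot}
Against every adversary, the expected regret of Algorithm~\ref{alg} is at most
\[
\frac\Lambda\eta+\sum_{t\in[T]}\E[2\eta V_t-\eps G_t].
\]
\end{lemma}
\begin{proof}
Given the past and $\ell_t$, action $i$ is played with probability
\[
\tilde p_t(i)=p_t(i)\Big(1-\eps F_t(i)+\eps\sum_jp_t(j)F_t(j)\Big)\le2p_t(i).
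\]
By \eqref{eq:flow} with $f=\ell_t$,
\begin{equation}\label{eq:first}
\sum_{i,j}\tilde p_t(i)w_t(i,j)(\ell_t(i)-\ell_t(j))=-\eps G_t.
\end{equation}
Only row $i_t$ of the regret matrix changes in round $t$. Hence, for both potentials,
\[
\frac{\Phi_t}{\Phi_{t-1}}=1+\sum_jw_t(i_t,j)\big(e^{\eta(\ell_t(i_t)-\ell_t(j))}-1\big).
\]
We use $\log(1+x)\le x$, and $e^x-1\le x+x^2$ for $|x|\le1$. The conditional expectation of $\log(\Phi_t/\Phi_{t-1})$ is then at most $-\eta\eps G_t+2\eta^2V_t$. Summing over $t$ and dividing by $\eta$ proves the lemma.
\end{proof}

The next observation handles small budgets and enforces the budget on every run.

\begin{observation}\label{obs:budget}
Regret $3\sqrt{\Lambda T}$ is achievable without queries. Moreover, if $k\ge\sqrt T$ and $\eps=k/(2T)$, then stopping all queries after the $k$-th changes the run of Algorithm~\ref{alg} with probability at most $20/T$, and so adds at most $20$ to its regret.
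\end{observation}
\begin{proof}
The first statement is trivial if $\Lambda>T$. Otherwise take $\eps=0$ and $\eta=\sqrt{\Lambda/T}$ in Lemma~\ref{lem:pot}, and use $V_t\le1$. For the second, Chernoff's bound shows that more than $k$ coins show heads with probability at most $e^{-k/6}\le20/k^2\le20/T$.
\end{proof}

In both theorems below, the term $\sqrt{\Lambda T}$ attains the minimum when $k\le\sqrt{\Lambda T}$. In the proofs we may therefore assume that $\sqrt{\Lambda T}<k\le T$, which implies $\Lambda<T$ and $k\ge\sqrt T$. We set $\eps=k/(2T)$ and, by Observation~\ref{obs:budget}, ignore the budget.

\subsection{Threshold Queries: An $O(\Lambda T/k)$ Regret Bound}

\begin{theorem}\label{thm:ub-thr}
For $n\ge2$ and $k\in[T]$, there is an algorithm with $k$ threshold queries and regret $O(\min\{\sqrt{\Lambda T},\Lambda T/k\})$. Here $\Lambda=2\log n$ for internal regret and $\Lambda=n\log n$ for swap regret.
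\end{theorem}
\begin{proof}
We have $F_t=\ell_t$. The identity $2a(a-b)=(a-b)^2+a^2-b^2$ and \eqref{eq:flow} with $f=\ell_t^2$ give $G_t=V_t/2$. With $\eta=\eps/4$, Lemma~\ref{lem:pot} bounds the regret by $4\Lambda/\eps$.
\end{proof}

\subsection{Comparison Queries: Three Regimes}

\begin{theorem}\label{thm:ub-comp}
For $n\ge2$ and $k\in[T]$, there are algorithms with $k$ comparison queries that guarantee, respectively,
\begin{align*}
\Rint(\cA_k)&=O\Big(\min\Big\{\sqrt{\Lambda T},\ \frac{(\Lambda T)^{3/4}}{k^{1/2}},\ \frac{n\Lambda T}{k}\Big\}\Big) &&\text{with }\Lambda=2\log n,\\
\Rsw(\cA_k)&=O\Big(\min\Big\{\sqrt{\Lambda T},\ \frac{(\Lambda T)^{2/3}}{k^{1/3}},\ \frac{n\Lambda T}{k}\Big\}\Big) &&\text{with }\Lambda=n\log n.
\end{align*}
\end{theorem}

Fix a round and drop the index $t$. List the actions in the order $\prec$, and assign them consecutive subintervals of $[0,1]$ of lengths $\nu(i)$. Then $F(i)$ is the midpoint of the interval of $i$. For a level $s\in[0,1]$, let
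\[
b_s(i)=\ind{\ell(i)>s},\qquad\theta_s=\nu(\{j:\ell(j)\le s\}),\qquad D_s(i)=|F(i)-\theta_s|.
\]

\begin{lemma}\label{lem:cut}
We have
\[
G=\int_0^1\sum_{i,j}c(i,j)\,|b_s(i)-b_s(j)|\,D_s(i)\,ds.
\]
Moreover, $D_s(i)\ge\nu(i)/2$ for all $i$, and $\nu(\{i:D_s(i)<r\})\le4r$ for all $r>0$.
\end{lemma}
\begin{proof}
Write $\ell=\int_0^1b_s\,ds$ in the definition of $G$. By \eqref{eq:flow} with $f=b_s$, we may replace $F(i)$ with $F(i)-\theta_s$ in the integrand. The interval of $i$ lies to the right of $\theta_s$ if $b_s(i)=1$, and to its left otherwise. Thus $(F(i)-\theta_s)(b_s(i)-b_s(j))=D_s(i)|b_s(i)-b_s(j)|$, which proves the identity. The same fact gives $D_s(i)\ge\nu(i)/2$. If $D_s(i)<r$, the interval of $i$ is therefore contained in $[\theta_s-2r,\theta_s+2r]$. The intervals do not overlap, so the last bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub-comp}]
Let $r=2\eta/\eps$ and $B_s=\{i:D_s(i)<r\}$. Since $(\ell(i)-\ell(j))^2\le\int_0^1|b_s(i)-b_s(j)|\,ds$, Lemma~\ref{lem:cut} gives
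\begin{equation}\label{eq:window}
2\eta V-\eps G\le\int_0^1\sum_{i,j}c(i,j)|b_s(i)-b_s(j)|\,(2\eta-\eps D_s(i))\,ds
\le2\eta\int_0^1\sum_{i\in B_s}p(i)W(i)\,ds.
\end{equation}
By the same lemma, $\nu(B_s)\le4r$, and $\nu(i)<2r$ for every $i\in B_s$. We bound \eqref{eq:window} in three ways.

First take $\eta=\eps/(12n)$. Then $2r=1/(3n)\le\nu(i)$ for all $i$, so $B_s$ is empty. For both potentials, Lemma~\ref{lem:pot} gives regret at most $12n\Lambda/\eps=24n\Lambda T/k$.

For swap regret, $p(i)W(i)=p(i)\le3\nu(i)$, so the last sum in \eqref{eq:window} is at most $12r$. With $\eta=(\Lambda\eps/T)^{1/3}\le1$, the regret is at most
\[
\frac\Lambda\eta+\frac{48\eta^2T}{\eps}=49\,\Lambda^{2/3}(T/\eps)^{1/3}=O\big((\Lambda T)^{2/3}/k^{1/3}\big).
\]

For internal regret, $\sum_iW(i)=1$, so $p(i)W(i)\le\frac14(p(i)+W(i))^2\le\frac94\nu(i)^2$. The last sum in \eqref{eq:window} is then at most $\frac94\cdot2r\cdot4r=18r^2$. With $\eta=(\Lambda\eps^2/T)^{1/4}\le1$, the regret is at most
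\[
\frac\Lambda\eta+\frac{144\eta^3T}{\eps^2}=145\,\Lambda^{3/4}(T/\eps^2)^{1/4}=O\big((\Lambda T)^{3/4}/k^{1/2}\big).
\]
The algorithm uses whichever learning rate gives the smaller bound.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

All lower bounds in Table~\ref{tab} come from one adversary. Its parameters are integers $2\le m\le N\le n$, with $m$ dividing $N$, and a real number $h$ such that
\begin{equation}\label{eq:params}
m\le h\le\sqrt{\frac{T}{16Nm}}.
\end{equation}
We set
\[
q=\frac{Nmh^2}{T}\le\frac1{16},\qquad\delta=\frac1{2000\,mh},\qquad\rho=\frac1{m^2}.
\]

The first $N$ actions form the \emph{core}, and we identify them with the cycle $\mathbb Z/N\mathbb Z$. The other actions, if any, are \emph{decoys}. Let $P_0$ be the transition matrix of the walk on the core that moves from $i$ to $i+1$ or $i-1$ with equal probability. Let $P$ be the walk that follows $P_0$ with probability $1-\rho$ and otherwise jumps to a uniform core action. Put $L=\mathrm{Id}-P$. For each core action $i$, the adversary tracks
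\[
Z_t(i)=\sum_{j\in[N]}P(i,j)R_t(i,j).
\]
Playing a core action $i$ in round $t$ adds $X_t(i)=(L\ell_t)(i)$ to $Z(i)$, where $L$ acts on the core coordinates. The other entries of $Z$ do not change.

\paragraph{Adversary description.} Let $S_t=\{i\in[N]:|Z_{t-1}(i)|>h\}$. Round $t$ is \emph{live} if $|S_t|\le N/16$. In a round that is not live all losses are zero, so no later round is live either. In a live round, the adversary computes the vectors
\[
d_t(i)=\delta\Big(\ind{i\in S_t}-\frac{|S_t|}N\Big),\qquad
v_t=\sum_{a\ge0}(1-\rho)^aP_0^a\,d_t.
\]
The vector $d_t$ sums to zero and $P_0$ is doubly stochastic, so $v_t$ sums to zero. Hence $Pv_t=(1-\rho)P_0v_t=v_t-d_t$, and we have
\[
Lv_t=d_t,\qquad\|v_t\|_\infty\le\delta/\rho\le1/2000.
\]
The adversary independently draws $A_t\sim\mathrm{Ber}(q)$, a uniform phase $\varphi_t\in[0,2\pi)$, and a uniform level $U_t\in[0,1]$. On the core it defines
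\[
u_t(i)=\frac12+\frac14\cos\Big(\frac{2\pi i}m+\varphi_t\Big)+v_t(i)\in(0,1),\qquad b_t(i)=\ind{u_t(i)>U_t}.
\]
The losses are
\[
\ell_t(i)=\begin{cases}A_t\,\dfrac{u_t(i)+b_t(i)}2&\text{if $i$ is in the core,}\\[2mm]1-A_t&\text{if $i$ is a decoy.}\end{cases}
\]

Let $\cF_{t-1}$ be generated by all of the learner's random bits and the first $t-1$ rounds. It determines whether round $t$ is live and whether the learner queries in it. If there is no query, it also determines $i_t$.

\begin{observation}\label{obs:hide}
In a live round, the answer to a ranking query is determined by $(\cF_{t-1},A_t,\varphi_t)$. If $N<n$, the answer to a best-action query is determined by $(\cF_{t-1},A_t)$.
\end{observation}
\begin{proof}
If $A_t=0$, the loss vector is fixed. If $A_t=1$, the decoys have loss zero and the core losses are positive. For every value of $U_t$ the map $x\mapsto x+\ind{x>U_t}$ is strictly increasing, so the core actions are ordered as in $u_t$.
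\end{proof}

The observation remains true if the oracles also report ties. The next lemma bounds the regret of any algorithm against this adversary.

\begin{lemma}\label{lem:lb}
Let $c_1=10^{-5}$. Put $\gamma=1$ for lookahead queries, $\gamma=6/m^2$ for ranking queries, and $\gamma=0$ for best-action queries; in the last case assume $N<n$. If \eqref{eq:params} holds, $k\le T/2$, and $\gamma mhk\le c_1T$, then every algorithm $\cA_k$ satisfies
\[
\Rsw(\cA_k)\ge c_1Nh,\qquad\Rint(\cA_k)\ge c_1\min\{h,T/n\}.
\]
\end{lemma}
\begin{proof}
We begin with the moments of the increments.

\begin{claim}\label{cl:moments}
Condition on $\cF_{t-1}$ and on $A_t=1$ in a live round. For every core action $i$,
\[
\E[X_t(i)]=d_t(i),\qquad\E[X_t(i)\mid\varphi_t]\ge d_t(i)-\frac6{m^2},\qquad\E[X_t(i)^2]\ge\frac1{45m}.
\]
\end{claim}
\begin{proof}
Drop the index $t$. We have $X=\frac12(Lu+Lb)$ and $\E[b\mid\varphi]=u$. The cosine wave sums to zero over the core, and it is an eigenvector of $P_0$ with eigenvalue $\cos(2\pi/m)$. Therefore
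\[
\E[X(i)\mid\varphi]=(Lu)(i)=d(i)+\frac\lambda4\cos\Big(\frac{2\pi i}m+\varphi\Big),\qquad\lambda=1-(1-\rho)\cos\frac{2\pi}m.
\]
Since $0\le\lambda\le(2\pi^2+1)/m^2\le24/m^2$, the first two statements follow.

Expanding the square gives
\[
\E[X(i)^2\mid\varphi]=\tfrac34(Lu)(i)^2+\tfrac14\E[(Lb)(i)^2\mid\varphi].
\]
Because $b$ is binary, the nonzero terms of $(Lb)(i)=\sum_jP(i,j)(b(i)-b(j))$ all have the same sign. Also $P(i,i+1)\ge(1-\rho)/2\ge3/8$. Hence $|(Lb)(i)|\ge3/8$ whenever $b(i)\ne b(i+1)$, an event of probability $\E|u(i)-u(i+1)|$. Now $u(i)-u(i+1)$ is a constant plus the symmetric random variable
\[
Y=\frac12\sin\Big(\frac\pi m\Big)\sin\Big(\frac{(2i+1)\pi}m+\varphi\Big).
\]
So $\E|u(i)-u(i+1)|\ge\E|Y|=\sin(\pi/m)/\pi\ge2/(\pi m)$. We conclude that
$\E[X(i)^2]\ge\frac14\cdot\frac9{64}\cdot\frac2{\pi m}\ge\frac1{45m}$.
\end{proof}

We measure the adversary's progress by $\Psi_t=\sum_{i\in[N]}\psi(Z_t(i))$, where
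\[
\psi(z)=\tfrac14\big(3z+\sqrt{z^2+h^2}-h\big).
\]
This function is convex, with $\psi(0)=0$ and $\frac12\le\psi'\le1$. For $|z|\le2h$ we have $\psi''(z)\ge1/(4\cdot5^{3/2}h)\ge1/(45h)$. Since $h\ge1$, for all $z$ and all $|x|\le1$,
\begin{equation}\label{eq:taylor}
\psi(z+x)-\psi(z)\ge\psi'(z)\,x+\ind{|z|\le h}\,\frac{x^2}{90h}.
\end{equation}
Write $z_+=\max\{z,0\}$. From $z_+\ge(3z+|z|)/4$ we also get
\begin{equation}\label{eq:slack}
z_+-\psi(z)\ge\tfrac14\big(|z|+h-\sqrt{z^2+h^2}\big)\ge\frac h8\,\ind{|z|>h}.
\end{equation}
The last step holds because the middle expression is nonnegative, increases with $|z|$, and equals $(2-\sqrt2)h/4$ at $|z|=h$.

\begin{claim}\label{cl:drift}
In a live round, $\E[\Psi_t-\Psi_{t-1}\mid\cF_{t-1}]$ is at least $\frac25q\delta$ if the learner plays a core action without querying. It is zero if the learner plays a decoy without querying, and it is at least $-q(\gamma+\delta/16)$ if the learner queries.
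\end{claim}
\begin{proof}
The potential does not change if $A_t=0$ or a decoy is played. We condition on $A_t=1$, which has probability $q$, and note that $|X_t(i)|\le1$. In a live round, $d_t\ge-\delta/16$ everywhere and $d_t\ge15\delta/16$ on $S_t$.

Suppose that a core action $i$ is played without a query. We apply \eqref{eq:taylor} and Claim~\ref{cl:moments}. If $i\in S_t$, the expected increase is at least $15\delta/32$. If $i\notin S_t$, it is at least
\[
-\frac\delta{16}+\frac1{4050\,mh}=\Big(\frac{2000}{4050}-\frac1{16}\Big)\delta.
\]
Both quantities exceed $\frac25\delta$.

Suppose that the learner queries. For a best-action query, Observation~\ref{obs:hide} shows that $i_t$ is fixed by our conditioning. If it is in the core, then $\E[X_t(i_t)]\ge-\delta/16$. For a ranking query, $i_t$ is fixed once we also condition on $\varphi_t$. If it is in the core, then $\E[X_t(i_t)\mid\varphi_t]\ge-\delta/16-6/m^2$. For a lookahead query we use $X_t(i_t)\ge-1$. In each case the claim follows from \eqref{eq:taylor} and $0\le\psi'\le1$.
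\end{proof}

Let $\tau$ be the number of live rounds, and let $M$ be the number of live rounds in which the learner plays a decoy without querying. We distinguish two cases.

\paragraph{Case 1: $\E[M]>T/4$.} Consider $\sum_{i>N}R_T(i,1)$. A round counted by $M$ contributes at least $1-2q\ge7/8$ to this sum in conditional expectation. A live query round contributes at least $-A_t$, whose conditional mean is $-q\ge-1/16$. All other rounds contribute zero. Thus
\[
\E\Big[\sum_{i>N}R_T(i,1)\Big]\ge\frac78\cdot\frac T4-\frac k{16}\ge\frac{3T}{16}.
\]
The swap regret is at least $3T/16$, and the internal regret is at least $3T/(16n)$. Since $Nh\le T$ by \eqref{eq:params}, the lemma holds in this case.

\paragraph{Case 2: $\E[M]\le T/4$.} The learner plays a core action without querying in at least $\tau-k-M$ live rounds. By Claim~\ref{cl:drift},
\[
\E[\Psi_T]\ge\tfrac25q\delta\,\E[\tau-k-M]-qk(\gamma+\delta/16).
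\]
If $\tau<T$, then more than $N/16$ core actions have $|Z_T(i)|>h$. As $q\delta T=Nh/2000$, inequality \eqref{eq:slack} gives
\[
\sum_{i\in[N]}Z_T(i)_+\ge\Psi_T+\frac{Nh}{128}\ind{\tau<T}\ge\Psi_T+\tfrac25q\delta(T-\tau).
\]
We combine the last two displays. Using $T-k-\E[M]\ge T/4$, $k\le T/2$, and $qk\gamma\le c_1qT/(mh)=c_1Nh$, we obtain
\[
\E\Big[\sum_{i\in[N]}Z_T(i)_+\Big]\ge\Big(\frac1{10}-\frac1{32}\Big)\frac{Nh}{2000}-c_1Nh\ge c_1Nh.
\]
Finally, $Z_T(i)$ is an average of entries in row $i$ of $R_T$, and $R_T(i,i)=0$. Hence $\max_jR_T(i,j)\ge Z_T(i)_+$. Summing over the core bounds the swap regret, and averaging over the core bounds the internal regret.
\end{proof}

It remains to choose the parameters for each oracle.

\begin{theorem}\label{thm:lb-best}
Let $3\le n\le T/128$ and $k\le T/2$. Every algorithm with $k$ best-action queries satisfies
\[
\Rint(\cA_k)=\Omega\big(\min\{\sqrt T,T/n\}\big),\qquad\Rsw(\cA_k)=\Omega\big(\sqrt{nT}\big).
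\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lb} with $\gamma=0$, $m=2$, and $h=\sqrt{T/(32N)}\ge2$. For internal regret take $N=2$. For swap regret take $N=2\lfloor(n-1)/2\rfloor$, which satisfies $n/2\le N<n$.
\end{proof}

In the next two theorems, $c_0=10^{-6}$.

\begin{theorem}\label{thm:lb-rank}
Let $2\le n\le c_0T$ and $1\le k\le c_0T$. Every algorithm with $k$ ranking queries satisfies
\begin{align*}
\Rint(\cA_k)&=\Omega\Big(\min\Big\{\sqrt T,\ \frac{T^{3/4}}{k^{1/2}},\ \frac{nT}k,\ \frac Tn\Big\}\Big),\\
\Rsw(\cA_k)&=\Omega\Big(\min\Big\{\sqrt{nT},\ \frac{(nT)^{2/3}}{k^{1/3}},\ \frac{n^2T}k\Big\}\Big).
\end{align*}
\end{theorem}
\begin{proof}
Given $m$ and $N$, take
\[
h=\min\Big\{\sqrt{\frac T{16Nm}},\ \frac{c_1mT}{6k}\Big\}.
\]
The second term is at least $m$, because $k\le c_0T$. So Lemma~\ref{lem:lb} applies with $\gamma=6/m^2$ whenever $16Nm^3\le T$. In both parts we set $m=\max\{2,\min\{n,\lfloor x\rfloor\}\}$ for a suitable $x$. Then either $m=2$ or $m\le x$.

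For swap regret, let $x=(k^2/(nT))^{1/3}$ and $N=m\lfloor n/m\rfloor\ge n/2$. We have $16Nm^3\le\max\{128n,16k^2/T\}\le T$, and
\[
Nh=\Omega\Big(\min\Big\{\sqrt{\frac{nT}m},\frac{nmT}k\Big\}\Big)=\Omega\big(\sqrt{nT}\,\min\{m^{-1/2},\,mx^{-3/2}\}\big).
\]
If $x<2$, this is $\Omega(\sqrt{nT})$. If $2\le x\le n$, then $x/2\le m\le x$, and it is $\Omega(\sqrt{nT/x})=\Omega((nT)^{2/3}/k^{1/3})$. If $x>n$, then $m=n$, and it is $\Omega(n^2T/k)$.

For internal regret, let $x=(k^2/T)^{1/4}$ and $N=m$. We have $16m^4\le\max\{256,16k^2/T\}\le T$, and
\[
h=\Omega\Big(\min\Big\{\frac{\sqrt T}m,\frac{mT}k\Big\}\Big)=\Omega\big(\sqrt T\,\min\{m^{-1},\,mx^{-2}\}\big).
\]
In the same three ranges of $x$, this is $\Omega(\sqrt T)$, $\Omega(T^{3/4}/k^{1/2})$, and $\Omega(nT/k)$.
\end{proof}

\begin{theorem}\label{thm:lb-look}
Let $2\le n\le c_0T$ and $1\le k\le c_0T$. Every algorithm with $k$ lookahead queries satisfies
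\[
\Rint(\cA_k)=\Omega\big(\min\{\sqrt T,T/k,T/n\}\big),\qquad\Rsw(\cA_k)=\Omega\big(\min\{\sqrt{nT},nT/k\}\big).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lb} with $\gamma=1$, $m=2$, and $h=\min\{\sqrt{T/(32N)},c_1T/(2k)\}\ge2$. Take $N=2$ for internal regret and $N=2\lfloor n/2\rfloor$ for swap regret.
\end{proof}

\section{Queries in the Oblivious and Stochastic i.i.d.\ Settings}\label{sec:iid}

We now adopt the conventions of \cite{Russo24}. The internal and swap \emph{pseudo-regret} are
\[
\Pint(\cA)=\sup\,\max_{i,j}\E[R_T(i,j)],\qquad\Psw(\cA)=\sup\,\sum_i\max_j\E[R_T(i,j)],
\]
where the suprema range over fixed loss sequences. Besides full feedback we consider \emph{label efficient feedback}, in which $\ell_t$ is shown after play only if a query was issued in round $t$. Let $T_F$ be the largest possible number of observed loss vectors. Thus $T_F=T$ under full feedback and $T_F=k$ under label efficient feedback.

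\subsection{Best-Action Queries: An $\Omega(T/\sqrt{T_F})$ Lower Bound}

\begin{theorem}\label{thm:lb-iid}
Let $n=3$ and $1\le k\le T/2$. In either feedback model, every algorithm with $k$ best-action queries satisfies $\Pint(\cA_k)\ge T/(1024\sqrt{T_F})$. The bound already holds on average over i.i.d.\ losses.
\end{theorem}
\begin{proof}
Let $\Delta=1/(8\sqrt{T_F})$. Under $\bbP^\pm$, draw the loss vectors independently as
\[
\ell_t=\begin{cases}
(0,0,1)&\text{with probability }\frac{15}{16},\\
(\frac12,1,0)&\text{with probability }\frac1{16}(\frac12\pm\Delta),\\
(1,\frac12,0)&\text{with probability }\frac1{16}(\frac12\mp\Delta).
\end{cases}
\]
It suffices to find a sign and a pair $(i,j)$ for which $\E^\pm[R_T(i,j)]$ is at least the stated bound. Let $N_i$ count the rounds in which action $i$ is played without a query. As in Case 1 of Lemma~\ref{lem:lb}, $\E^+[R_T(3,1)]\ge\frac78\E^+[N_3]-k/16$. If $\E^+[N_3]>T/8$, this exceeds $5T/64$ and we are done. So assume that $\E^+[N_3]\le T/8$, which gives $\E^+[N_1+N_2]\ge3T/8$.

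A query reveals only whether $\ell_t(3)=0$. Under $\bbP^+$, the conditional mean of $\ell_t(2)-\ell_t(1)$ given the answer is $\Delta$ or $0$, and its unconditional mean is $\Delta/16$. Query rounds thus contribute a nonnegative amount to $\E^+[R_T(2,1)]$. The same holds under $\bbP^-$ with actions $1$ and $2$ exchanged, so
\[
\E^+[R_T(2,1)]+\E^-[R_T(1,2)]\ge\frac\Delta{16}\big(\E^+[N_2]+\E^-[N_1]\big).
\]
The KL divergence between the two laws of one loss vector is $\frac\Delta8\log\frac{1+2\Delta}{1-2\Delta}\le\Delta^2$. Whether $\ell_t$ is observed is decided before anything about it is revealed, and every query answer is a function of an observed vector. By the chain rule, the two laws of the learner's transcript have divergence at most $T_F\Delta^2=1/64$. By Pinsker's inequality, their total variation distance is at most $1/8$. Hence $\E^-[N_1]\ge\E^+[N_1]-T/8$, and the right-hand side above is at least $\Delta T/64$. One of the two terms on the left is therefore at least $\Delta T/128$.
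\end{proof}

\subsection{Comparison Queries: An $O(\Lambda T^2/(kT_F))$ Regret Bound}

\begin{theorem}\label{thm:ub-pseudo}
Let $n\ge2$ and $\sqrt T\le k\le T$. With $k$ comparison queries, one can achieve pseudo-regret $O(\Lambda T/k)$ under full feedback and $O(\Lambda T^2/k^2)$ under label efficient feedback. Here $\Lambda=2\log n$ for internal pseudo-regret and $\Lambda=n\log n$ for swap pseudo-regret.
\end{theorem}
\begin{proof}
Run the comparison version of Algorithm~\ref{alg} with $\eps=k/(2T)$, spending a query whenever the coin shows heads. Let $O_t$ indicate that $\ell_t$ is observed. Its mean $\omega$ is $1$ under full feedback and $\eps$ under label efficient feedback. We use importance weighting as in \cite{CLS05}. In the definitions of $\Phi_t$ and $w_t$, replace $R_t$ with the matrix $\hat R_t$ whose increments are
\[
\hat r_t(i,j)=\frac{O_t}\omega\,\tilde p_t(i)\,(\ell_t(i)-\ell_t(j)).
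\]
Here $\tilde p_t$ is the distribution from the proof of Lemma~\ref{lem:pot}, which the learner can compute whenever it sees $\ell_t$. We have $\E[\hat R_T]=\E[R_T]$, so the pseudo-regret is at most $\eta^{-1}\E[\log\Phi_T]$.

Take $\eta=\eps\omega/24$, so that $|\eta\hat r_t(i,j)|\le1$. For both potentials,
\[
\log\frac{\Phi_t}{\Phi_{t-1}}\le\sum_{i,j}w_t(i,j)\big(\eta\hat r_t(i,j)+\eta^2\hat r_t(i,j)^2\big).
\]
Let $H_t=\sum_{i,j}p_t(i)c_t(i,j)|\ell_t(i)-\ell_t(j)|$. By \eqref{eq:first} and $\tilde p_t\le2p_t$, the conditional expectation of the right-hand side is at most $-\eta\eps G_t+4\eta^2H_t/\omega$. In Lemma~\ref{lem:cut} we have $D_s(i)\ge\nu_t(i)/2\ge p_t(i)/6$, so $G_t\ge H_t/6$. The conditional expectation is therefore nonpositive, and the pseudo-regret is at most $\Lambda/\eta=24\Lambda/(\eps\omega)$. As in Observation~\ref{obs:budget}, enforcing the budget changes the run with probability at most $20/T$. This adds at most $40$, since the regret against any fixed replacement rule lies in $[-T,T]$.
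\end{proof}

\section{Conclusions}

The improvement that best-action queries give for external regret does not extend to internal or swap regret. Ordinal queries recover part of it, and a single comparison per query is as good as the full ranking, up to a factor $O(\log n)$. Recovering the rest requires numerical information about the losses, of which one bit per query is enough.

Two questions remain. The first is to close the $O(\log n)$ gaps in Table~\ref{tab}. The second concerns the regret of the realized play against an oblivious adversary. The adversary of Section~\ref{sec:lb} reacts to the learner in order to spread its play over the core, and we do not know whether the rates in the middle row of Table~\ref{tab} can be forced without doing so.

\end{document}
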